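# Capacity of Vector Symbolic Architectures under Nested Binding: The Cost of Associativity and Commutativity

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector symbolic architecture (VSA) encodes nested symbolic structures as vectors of one fixed dimension, using addition for bundling and a bilinear map for binding. We determine how large that dimension must be to preserve, with relative error $\varepsilon$, the similarity of arbitrary bundles of terms with up to $k$ symbols each. The answer, optimized over all binding operators, depends on the algebraic laws that binding must obey.

With no laws, or with commutativity alone, the optimal dimension for failure probability $\delta$ is $\Theta(k^2\varepsilon^{-2}\log(1/\delta))$. With associativity alone it is $\Theta(k^4\varepsilon^{-2})$ for root-mean-square error $\varepsilon$, and also for constant $\delta$ once $\varepsilon$ is small in terms of $k$. With both laws it is $e^{k\pm O(\sqrt k)}$ for constant $\varepsilon$ and $\delta$. The three bounds are attained by one reused random tensor, by matrix multiplication, and by holographic reduced representations. In the last case an exponential lower bound also holds for arbitrary nonlinear architectures.

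## 1 Introduction

Vector symbolic architectures compute with symbolic structures by doing arithmetic on vectors. Each symbol receives a random *atomic vector*. *Bundling* forms collections, and *binding* joins two objects into a new one. Tensor products [25] do this exactly, but their dimension grows exponentially with the number of bindings. A VSA keeps the dimension fixed, so that its operations can be nested freely, and accepts some error in return [23].

Clarkson, Ubaru and Yang [7] formulated the capacity of a VSA as a Johnson–Lindenstrauss (JL) property of its encoding map. For the MAP-I architecture, they bound the dimension needed for a bundle of $n$ bindings of $k$ symbols by
$$O\big(\varepsilon^{-2}C^{k\log k}\log^{k+1}(kn/\varepsilon\delta)\big).$$
Exponential growth in $k$ thus reappears in the guarantee. Is it a feature of the analysis, of MAP-I, or of every VSA? If it can be avoided, what is the best possible dimension?

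We answer these questions with upper and lower bounds that range over all binding operators. Exponential growth is forced when binding is both commutative and associative, as it is in the most widely used architectures. Giving up either law makes the dimension polynomial, and the two laws have different costs.

### 1.1 Background on Nested Structures

Write $\mathsf C$ for the law $xy=yx$ and $\mathsf A$ for the law $(xy)z=x(yz)$. A *term* is a bracketed product of symbols, and two terms are identified if the chosen laws make them equal. So terms are:

- ordered binary trees, if there are no laws;
- unordered binary trees, under $\mathsf C$;
- words, under $\mathsf A$;
- multisets, under $\mathsf{CA}$.

The *degree* of a term is its number of symbol occurrences. A *structure* is a finite complex linear combination of terms. Any nested expression in bundling and binding expands to a structure by distributivity.

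**Example.** Binding $k$ bundles of $d$ symbols each, all symbols distinct, gives a structure of degree $k$ with $d^k$ terms. A short computation can therefore create a very large superposition. For this reason we ask for guarantees that do not depend on the number of terms or symbols.

### 1.2 Overview of Contributions and Related Work

Our upper bounds use the architectures of Table 1. Our lower bounds apply to every bilinear binding and every atomic distribution with finite second moment.

| VSA | Atomic vectors | Binding | Laws |
|---|---|---|---|
| Tensor | $\mathbb C^m$ | $B(x,y)_i=\sum_{j,l}G_{ijl}x_jy_l$ | none |
| Mixed | $\mathbb C^m$ | $\sqrt m\,(Ux)\circ(Vy)$ | none |
| Matrix | $\mathbb C^{N\times N}$, $m=N^2$ | $\sqrt N\,XY$ | $\mathsf A$ |
| HRR | $\mathbb C^m$ | $\sqrt m\,x\circ y$ | $\mathsf{CA}$ |

*Table 1. All entries of the atomic vectors and of $G,U,V$ are independent complex Gaussians of variance $1/m$. The arrays $G,U,V$ are drawn once and reused in every binding. The symbol $\circ$ is the element-wise product. The last row is the complex form of holographic reduced representations [23], in the Fourier domain.*

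#### 1.2.1 Connections to Sketching and Analysis

The closest upper bounds come from tensor sketching. Ahle et al. [1] sketch order-$k$ tensors in dimension linear in $k$, by placing independent maps at the nodes of a fixed tree. They also show that element-wise product sketches require exponential dimension. Tensor-train sketches [24, 5] obtain polynomial bounds from products of independent matrices. In these constructions the encoding of a symbol depends on its position. A VSA must use the same vector and the same operator everywhere, and must compare terms of different shapes. Theorem 3 shows that this raises the optimal dependence to $k^2$. The earlier exponential lower bounds concern particular sketches, and do not exclude other commutative algebras.

Noncommutative algebras have been used for variance reduction in estimating the permanent [6]. Matrices of size $O(k)$ suffice to detect nonzero noncommutative polynomials of degree $k$ [2, 3]. Preserving their norms turns out to require size $\Theta(k^2/\varepsilon)$, in the senses stated in Theorem 5. Meckes and Szarek [21] prove concentration for such polynomials, with constants that depend on the degree and the number of variables. Our moment calculations use the standard Wick expansion [22].

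Two of our lower bounds use Hankel matrices on Fock space. Janson, Peetre and Rochberg [15] showed that their Schatten norms are equivalent to Gaussian $L^q$ norms of their symbols; see [16] for exact identities. We need a matrix-valued comparison with constant one. We use it only as a tool, and include a proof by heat flow.

#### 1.2.2 Other Analyses of VSA Capacity

Besides [7], capacity analyses of sets, sequences and key–value records in particular architectures appear in [23, 9, 26]. Noncommutative bindings were proposed in [23, 10, 11, 28, 29]. In particular, the idea of scrambling the arguments of a binding is due to Plate, and Yeung, Zou and Imani [28] bind by matrix multiplication. Lo [20] computes how the effect of a single edit decays with depth in a particular role–filler code. We know of no earlier work that determines the optimal dependence on $k$ over a class of binding operators defined by algebraic laws.

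## 2 Technical Overview and Statements of Results

This section states the results and describes the arguments. The proofs are in the appendices.

**Notation and Terminology.**

- Gaussians are centered, complex and circularly symmetric. A *standard* Gaussian vector has independent entries with $\mathbb E|z_i|^2=1$.
- $\alpha,\beta,\gamma$ are multi-indices, and $\partial_i,\bar\partial_i$ are derivatives in $z_i,\bar z_i$.
- $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values of $X$, and $N_p(X)=\sum_j\sigma_j(X)^{2p}$.
- $a=b\pm\varepsilon$ means $|a-b|\le\varepsilon$.
- Throughout, $k\ge2$, $0<\varepsilon\le1/2$ and $0<\delta\le1/200$. Implied constants are absolute.

### 2.1 Encoding as a homomorphism

Fix a countably infinite set of symbols and a set of laws $\mathcal L\subseteq\{\mathsf C,\mathsf A\}$. The norm of a structure $f=\sum_Tc_TT$ is given by
$$\|f\|^2=\sum_T|c_T|^2\operatorname{aut}(T).$$
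Here $\operatorname{aut}(T)$ counts the symmetries of $T$. It is $1$ for ordered trees and words, the number of label-preserving automorphisms for unordered trees, and $\prod_s\alpha_s!$ for a multiset with multiplicities $\alpha_s$.

A structure is *repetition-free* if no term contains a symbol twice. All its weights are then $1$. The bundles of $k$-bindings in [7] are repetition-free $\mathsf{CA}$-structures.

**Definition 1.** A *VSA of dimension $m$ obeying $\mathcal L$* is a random pair $\omega=(B,\mu)$. Here $B:\mathbb C^m\times\mathbb C^m\to\mathbb C^m$ is bilinear and satisfies $\mathcal L$, and $\mu$ is a distribution on $\mathbb C^m$ with finite second moment. Given $\omega$, the symbols receive independent atomic vectors from $\mu$. The encoding $\phi(f)$ is obtained by evaluating $f$ at these vectors, with product $B$.

The VSA is *$(k,\varepsilon,\delta)$-faithful* if every structure $f$ of norm $1$ and degree at most $k$ satisfies
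$$\Pr\big[\,|\|\phi(f)\|^2-1|>\varepsilon\,\big]\le\delta.$$
It has *RMS error $\varepsilon$ in degree $k$* if every such $f$ satisfies $\mathbb E(\|\phi(f)\|^2-1)^2\le\varepsilon^2$. We write $m_{\mathcal L}(k,\varepsilon,\delta)$ for the least dimension of a faithful VSA obeying $\mathcal L$.

As in [7], polarization turns faithfulness into a similarity guarantee:
$$\operatorname{Re}\langle\phi(f),\phi(f')\rangle=\operatorname{Re}\langle f,f'\rangle\pm\varepsilon\|f\|\|f'\|$$
with failure probability $2\delta$. For bundles of distinct terms of weight one, this estimates the size of an intersection.

Real architectures are included. A guarantee for real coefficients extends to complex ones with $2\delta$ in place of $\delta$, by separating real and imaginary parts.

The next lemma shows that the convention for repeated symbols does not affect the optimal dimension.

**Lemma 2.** *Suppose a VSA satisfies either guarantee of Definition 1 for repetition-free structures. Replace $\mu$ by the Gaussian distribution with covariance $\mathbb E_\mu[xx^*]$. The resulting VSA satisfies the same guarantee for all structures.*

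### 2.2 Non-associative Binding

**Theorem 3.** *For every $\mathcal L$, we have $m_{\mathcal L}(k,\varepsilon,\delta)=\Omega(k^2\varepsilon^{-2}\log(1/\delta))$. For $\mathcal L=\emptyset$ and $\mathcal L=\mathsf C$,*
$$m_{\mathcal L}(k,\varepsilon,\delta)=\Theta\big(k^2\varepsilon^{-2}\log(1/\delta)\big).$$
*The upper bounds are attained by the Tensor VSA and by its symmetrization $(B(x,y)+B(y,x))/\sqrt2$.*

For the upper bound, we view a term as a network of wires. Each contribution to a central moment of $\|\phi(f)\|^2$ rewires the network, and each exchange of two wires costs a factor $1/m$. Counting rewirings, rather than terms, removes all dependence on the size of $f$.

Tensor binding takes $O(m^3)$ operations. For constant $\delta$, applying two fixed matrices before an element-wise product is equally good, and takes $O(m^2)$.

**Theorem 4.** *The Mixed VSA is $(k,\varepsilon,\delta)$-faithful for some $m=O(k^2\varepsilon^{-2}\log^2(1/\delta))$.*

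**Roadmap for Proofs.** The upper bounds are in Appendix B. Lemma 2 and the lower bound are in Appendix C.

### 2.3 Associative Binding

**Theorem 5.**

1. *The Matrix VSA is $(k,\varepsilon,\delta)$-faithful for some $m=O(k^4\varepsilon^{-2}\log^2(1/\delta))$. It has RMS error $\varepsilon$ in degree $k$ for some $m=O(k^4\varepsilon^{-2})$.*
2. *Every associative VSA with RMS error $\varepsilon\le1/210$ in degree $k$ has $m=\Omega(k^4\varepsilon^{-2})$.*
3. *There is an absolute constant $C$ such that $m_{\mathsf A}(k,\varepsilon,\delta)=\Omega(k^4\varepsilon^{-2})$ whenever $\varepsilon\le\exp(-Ck^2\log k)$.*

Associativity says that left multiplications commute with right multiplications. We exploit this with a superposition of the words $a^ibc^j$. Each side contributes a factor $k^2$ to the variance, and the two factors multiply.

**Roadmap for Proofs.** Part 1 is in Appendix B. Parts 2 and 3 are in Appendix E, and use the Hankel comparison of Appendix D.

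### 2.4 Commutative and Associative Binding

**Theorem 6.** *With $\ell=\log(4/(\varepsilon^2\delta))$,*
$$\frac{e^{k-4\sqrt k}}{k+1}\ \le\ m_{\mathsf{CA}}(k,\varepsilon,\delta)\ \le\ \Big\lceil\exp\big((\sqrt k+\sqrt\ell\,)^2\big)\Big\rceil .$$
*The upper bound is attained by the HRR VSA.*

Thus no commutative associative algebra, with or without nilpotent elements, improves on the exponential rate of circular convolution.

For the lower bound, we observe that the partial derivatives of $a\mapsto a^k$ span a space of dimension at most $km+1$. If this is much less than $e^k$, the Hankel comparison forces $\|a^k\|^2$ to lie far below its mean for most $a$.

Architectures such as MAP-B and sparse binary codes are nonlinear, and may satisfy no law exactly. The following model covers them. A *$b$-bit architecture* has a random seed. Given the seed, it assigns a string in $\{0,1\}^b$ to each symbol, and bundles and binds by arbitrary maps from pairs of strings to strings. It also has an arbitrary real-valued estimator on strings.

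**Theorem 7.** *Let $K\ge1$. Suppose that, for every expression denoting a $\mathsf{CA}$-structure $f$ of degree at most $k$, the estimate of a $b$-bit architecture lies in $[\|f\|^2,K\|f\|^2]$ with probability at least $2/3$. Then $b+1=\Omega(2^k/(K\sqrt k))$.*

**Roadmap for Proofs.** Both theorems are proved in Appendix F.

### 2.5 Summary of Contributions

| Laws | Optimal dimension | Range | Theorem |
|---|---|---|---|
| none, or $\mathsf C$ | $\Theta(k^2\varepsilon^{-2}\log(1/\delta))$ | all $\varepsilon,\delta$ | 3 |
| $\mathsf A$ | $\Theta(k^4\varepsilon^{-2})$ | RMS error $\varepsilon\le1/210$ | 5 |
| $\mathsf A$ | $\Theta(k^4\varepsilon^{-2})$ | constant $\delta$, $\varepsilon\le e^{-Ck^2\log k}$ | 5 |
| $\mathsf{CA}$ | $e^{k\pm O(\sqrt k)}$ | constant $\varepsilon,\delta$ | 6 |

*Table 2. Least dimension over all VSAs obeying the given laws.*

The lower bounds concern guarantees that are uniform over all structures of degree at most $k$. Bundles with few terms can require less. For associative binding with constant $\varepsilon$ and $\delta$, and no bound on the variance, we prove only that the optimum lies between $\Omega(k^2)$ and $O(k^4)$. We also leave open whether a binding computable in $O(m\log m)$ time attains Theorem 3.

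## A Preliminaries and Concentration Inequalities

Let $z$ be a standard Gaussian vector. The monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal. We use the following known facts.

- **Wick's formula [22].** $\mathbb E[z_{i_1}\cdots z_{i_n}\bar z_{j_1}\cdots\bar z_{j_{n'}}]$ is the number of bijections $\pi:[n]\to[n']$ with $i_t=j_{\pi(t)}$ for all $t$.
- **Euler's inequality [22].** If permutations $w,w'$ generate a transitive group on $n$ points, then $\operatorname{cyc}(w)+\operatorname{cyc}(w')+\operatorname{cyc}(w^{-1}w')\le n+2$, where $\operatorname{cyc}$ counts cycles.
- **Poincaré's inequality.** A real $C^1$ function $u\in L^2$ satisfies $\operatorname{Var}u(z)\le2\,\mathbb E\sum_i|\partial_iu|^2$.
- **Carbery–Wright [4].** If a real polynomial $P$ of degree at most $d$ in Gaussian variables has $\Pr[|P|\le t]\ge1/2$, then $\mathbb E|P|\le(Cd)^dt$ for an absolute constant $C$.
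- **Janson [14].** A holomorphic polynomial $P$ satisfies $\mathbb E|P(z)|^{2p}\le(\mathbb E|P(\sqrt p\,z)|^2)^p$ for $p\ge1$.
- **von Bahr–Esseen [27].** Independent centered real $X_i$ satisfy $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$ for $1\le p\le2$.

**Lemma 8.** *Let $Z$ be Gaussian with covariance $\rho$. If $\|Z\|^2=1\pm\varepsilon$ with failure probability at most $1/25$, then $\|\rho\|_F\le3\varepsilon$ and $\operatorname{tr}\rho=1\pm7\varepsilon$.*

*Proof.* Let $Z'$ be an independent copy, and put $X=\|Z\|^2-\|Z'\|^2$. This is a weighted sum of independent Laplace variables, with $\mathbb EX^2=2\|\rho\|_F^2$ and $\mathbb EX^4\le6(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $X^2\ge\|\rho\|_F^2/2$ with probability at least $3/32$. Also $|X|\le2\varepsilon$ except with probability $2/25<3/32$. Hence $\|\rho\|_F^2\le8\varepsilon^2$.

By Chebyshev's inequality, $\|Z\|^2=\operatorname{tr}\rho\pm2\|\rho\|_F$ with probability at least $3/4$. This gives the second claim. ∎

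## B Upper Bounds by Rewiring

Fix a structure $f=\sum_Tc_TT$ of norm $1$ and degree at most $k$, whose terms are ordered trees or words. For an even integer $p\ge2$ and $p$-tuples $\mathbf T,\mathbf T'$ of terms of $f$, put
$$\Gamma(\mathbf T,\mathbf T')=\mathbb E\prod_{t=1}^p\big(\langle\phi(T_t),\phi(T'_t)\rangle-\mathbf 1[T_t=T'_t]\big).$$
The moment $\mathbb E(\|\phi(f)\|^2-1)^p$ is the quadratic form of the Hermitian matrix $\Gamma$ at the unit vector $c^{\otimes p}$. Therefore
$$\mathbb E(\|\phi(f)\|^2-1)^p\le\max_{\mathbf T}\sum_{\mathbf T'}|\Gamma(\mathbf T,\mathbf T')|.\tag{1}$$

### B.1 Tensor and Matrix Binding

**Lemma 9.** *Put $(N,\nu)=(m,p/2)$ for the Tensor VSA, and $(N,\nu)=(\sqrt m,p)$ for the Matrix VSA. If $\theta=2ek^2p^2/(N\nu)\le1/2$, then $\mathbb E(\|\phi(f)\|^2-1)^p\le2\theta^\nu$.*

*Proof.* **Networks.** We draw each term as a connected network of typed vertices, in which wires match outputs to inputs bijectively.

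In a tree, a leaf has one output, and its type is its symbol. An internal vertex has type $G$, one output and two ordered inputs. A *terminal* with one input receives the root.

In a word, a letter has one output and one input, standing for its row and column indices. A terminal with one input and one output closes the word into a cycle.

In both cases, a coordinate of $\phi(T)$ is a sum over assignments of indices in $[N]$ to the wires, with the indices at the terminal fixed. Each summand is a product of standard Gaussian entries, one per non-terminal vertex, times $N^{-1/2}$ for each wire. A tuple $\mathbf T$ consists of $p$ such *blocks* and has $n\le2kp$ wires.

**Expansion.** Wick's formula writes $\mathbb E\prod_t\langle\phi(T_t),\phi(T'_t)\rangle$ as a sum over type-preserving bijections $\pi$ from the vertices of $\mathbf T$ to those of $\mathbf T'$ that send terminal $t$ to terminal $t$. Matched vertices must carry equal indices.

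Let $w$ be the wiring of $\mathbf T$, viewed as a map from outputs to inputs. Let $w'$ be the wiring of $\mathbf T'$ pulled back by $\pi$. Put $\kappa=w^{-1}w'$ and $|\kappa|=n-\operatorname{cyc}(\kappa)$. There is one free index per cycle of $\kappa$, so $\pi$ contributes $N^{-|\kappa|}$.

Call block $t$ *still* if $\kappa$ fixes all its outputs. This happens exactly when $\pi$ restricts to an isomorphism from block $t$ of $\mathbf T$ to block $t$ of $\mathbf T'$. There is one such isomorphism if $T_t=T'_t$, and none otherwise. Inclusion–exclusion over sets of still blocks gives
$$\Gamma(\mathbf T,\mathbf T')=\sum_{\pi:\ \text{no block is still}}N^{-|\kappa|}.\tag{2}$$

**Every summand has $|\kappa|\ge\nu$.** The permutation $\kappa$ moves at least $p$ points, so $|\kappa|\ge p/2$.

For words we need more. Here $w$ and $w'$ are permutations of the vertices, and each of their cycles contains exactly one terminal. Consider an orbit of the group they generate, containing $r$ terminals. By Euler's inequality it contributes at least $2r-2$ to $|\kappa|$. It also contributes at least $1$, since no block is still. So it contributes at least $r$, and summing over orbits gives $|\kappa|\ge p$.

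**Counting.** For fixed $\mathbf T$, the map $(\mathbf T',\pi)\mapsto\kappa$ is injective. Indeed, $\kappa$ determines the rewired network, and reading that network from its terminals recovers $\mathbf T'$ and $\pi$.

The number of permutations with $|\kappa|=j$ is the coefficient of $x^j$ in $\prod_{i<n}(1+ix)$, which is at most $(n^2/2)^j/j!$. By (1), (2) and $j!\ge(j/e)^j$, the moment is at most
$$\sum_{j\ge\nu}\frac1{j!}\Big(\frac{2k^2p^2}{N}\Big)^j\le\sum_{j\ge\nu}\theta^j\le2\theta^\nu.\qquad∎$$

*Proof of the upper bounds in Theorems 3 and 5.* Let $p$ be the least even integer with $p\ge\log(2/\delta)$. For the Tensor VSA take $m\ge4e^3k^2p/\varepsilon^2$. For the Matrix VSA take $N\ge2e^2k^2p/\varepsilon$. In both cases Lemma 9 bounds the moment by $2(\varepsilon/e)^p$. Markov's inequality then gives failure probability at most $2e^{-p}\le\delta$. Taking $p=2$ instead gives the RMS bound.

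Now consider the symmetrized Tensor VSA. For an unordered tree $T$ of degree $d$, let $\iota(T)$ be $2^{-(d-1)/2}$ times the sum of the ordered trees obtained from all $2^{d-1}$ ways of ordering children. Each distinct ordered tree occurs $\operatorname{aut}(T)$ times, so $\|\iota(T)\|^2=\operatorname{aut}(T)$. Different $T$ give disjoint sets of ordered trees. Thus $\iota$ extends to a degree-preserving linear isometry. The symmetrized encoding of $f$ is $\phi(\iota(f))$, so it inherits the guarantee. ∎

### B.2 Mixed Binding

*Proof of Theorem 4.* Now place an index in $[m]$ on each of the $n\le2kp$ vertices of the forest $\mathbf T$, with no terminals. Each edge to a left child carries an entry of $U$, and each edge to a right child carries an entry of $V$. Each leaf carries an entry of its atomic vector. In terms of standard Gaussians, the normalization is $m^{-n/2}$.

A Wick pairing consists of two bijections from $\mathbf T$ to $\mathbf T'$. The first, $u$, sends left children to left children, right children to right children, and root $t$ to root $t$. The second, $\lambda$, matches leaves with equal symbols.

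Define permutations $\kappa_1,\kappa_2$ of the vertices of $\mathbf T$ as follows. If $v$ has children $v_1,v_2$, put $\kappa_i(v)=u^{-1}(\operatorname{parent}(u(v_i)))$. If $v$ is a leaf, put $\kappa_1(v)=\kappa_2(v)=u^{-1}(\lambda(v))$. The pairing forces indices to be constant on the orbits of $\langle\kappa_1,\kappa_2\rangle$. It therefore contributes $m^{-j}$, where $j$ is $n$ minus the number of orbits.

The pair $(\kappa_1,\kappa_2)$ specifies the new parent of every child and the new position of every symbol. So it determines $(\mathbf T',u,\lambda)$. Call a block still if both permutations fix all its vertices. As in (2), only pairings with no still block contribute to $\Gamma$, and these have $j\ge p/2$.

Let $a_j$ count pairs of permutations with $n-j$ orbits. Listing the orbits of size $r\ge2$ gives, for $x>0$,
$$\sum_ja_jx^j\le\exp\Big(\sum_{r=2}^n\binom nr\,r!^2\,x^{r-1}\Big)\le\exp\Big(2\sum_{r\ge2}(n^2x)^{r-1}\Big).$$
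Taking $x=1/(2n^2)$ shows that $a_j\le e^2(2n^2)^j$. For $m\ge16k^2p^2$, (1) now bounds the moment by $2e^2(8k^2p^2/m)^{p/2}$. Markov's inequality with $p=\Theta(\log(1/\delta))$ finishes the proof. ∎

## C Reduction to Gaussian Atomic Vectors

### C.1 Removing Repetitions

*Proof of Lemma 2.* Fix $f$ of norm $1$ and degree at most $k$. For each symbol $s$ in $f$, take fresh symbols $s_1,\dots,s_n$ and independent uniform phases $\theta_{s,i}\in\{\pm1,\pm\sqrt{-1}\}$. Substitute $n^{-1/2}\sum_i\theta_{s,i}s_i$ for $s$, expand, and delete all terms with a repeated symbol. Call the result $f_n$.

A term $T$ of degree $d$ has $(1-o(1))n^d$ surviving labelings. Each resulting term arises from $\operatorname{aut}(T)$ of them, all with the same phase. Hence $\|f_n\|$ does not depend on the phases and tends to $1$.

Condition on $\omega$, and put $y_{s,i}=\theta_{s,i}\phi(s_i)/\sqrt n$. By the central limit theorem, the sums $\sum_iy_{s,i}$ converge in distribution to independent Gaussians with covariance $\mathbb E_\mu[xx^*]$. Before the deletion, the encoding is $f$ evaluated at these sums.

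Apply inclusion–exclusion over the coincidences among indices. The deleted part becomes a fixed linear combination of multilinear functions of the power sums $\sum_iy_{s,i}^{\otimes j}$, each involving some $j\ge2$. For $j=2$ the power sum tends to zero by the law of large numbers, since $\mathbb E\theta_{s,i}^2=0$. For $j\ge3$ its norm is at most
$$\max_i\|y_{s,i}\|^{j-2}\sum_i\|y_{s,i}\|^2,$$
which tends to zero in probability because $\mu$ has finite second moment.

So $\phi(f_n)/\|f_n\|$ converges in distribution to the encoding of $f$ in the Gaussian VSA. The failure event is open, so the probability bound passes to the limit. The RMS bound passes to the limit by Fatou's lemma. ∎

In the lower bounds for bilinear VSAs, we may therefore assume that atomic vectors have the form $Qg$. Here $g$ is standard Gaussian and the $m\times m$ matrix $Q$ is determined by $\omega$.

**Lemma 10.** *Suppose such a VSA is $(k,\varepsilon,\delta)$-faithful, and $f$ has degree at most $k$. Except with probability $25\delta$ over $\omega$,*
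$$\mathbb E\big[\|\phi(f)\|^2\mid\omega\big]=(1\pm7\varepsilon)\|f\|^2.$$

*Proof.* Let $\|f\|=1$. Take copies $f_1,\dots,f_n$ of $f$ on disjoint sets of symbols, and independent phases $\theta_t$ as above. The structure $n^{-1/2}\sum_t\theta_tf_t$ has norm $1$. Given $\omega$, its encoding converges in distribution to a Gaussian $Z$ whose covariance has trace $\mathbb E[\|\phi(f)\|^2\mid\omega]$.

As before, $\|Z\|^2=1\pm\varepsilon$ with failure probability at most $\delta$. By Markov's inequality, the failure probability given $\omega$ exceeds $1/25$ with probability at most $25\delta$. Apply Lemma 8. ∎

### C.2 The Quadratic Lower Bound

For $k=1$ the bound is the optimality of the distributional JL lemma [17, 18]. Homogeneity amplifies the error by a factor $k$.

*Proof of the lower bound in Theorem 3.* Let $f$ be a term consisting of $k$ occurrences of one symbol, whose atomic vector is $Qg$. Then $\|\phi(f)\|^2=\|g\|^{2k}h(\omega,g/\|g\|)$ for some function $h$, and the two factors are independent.

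Condition on $h$. Success confines $u=\log(\|g\|^2/m)$ to an interval of length at most
$$\frac1k\log\frac{1+\varepsilon}{1-\varepsilon}\le\lambda:=\frac{3\varepsilon}k.$$
This interval misses one of the half-lines $(\lambda/2,\infty)$ and $(-\infty,-\lambda/2)$.

Since $\|g\|^2$ has the Gamma$(m)$ distribution, the density of $u$ is
$$\frac{m^me^{-m}}{(m-1)!}\,e^{-m(e^u-1-u)}\ge\frac{\sqrt m}{e}\,e^{-2mu^2}\qquad(|u|\le2).$$
Integrate over the first $1/\sqrt m$ units of the missed half-line. This gives $\delta\ge\exp(-5-m\lambda^2)$, and so
$$m\ge\frac{k^2}{9\varepsilon^2}\big(\log(1/\delta)-5\big).$$
Since $\log200>5$, the claim follows. ∎

## D Hankel Matrices and Gaussian Moments

Let $F$ be a matrix-valued holomorphic polynomial on $\mathbb C^r$ of degree at most $k$. For $s\ge0$ and $w\in\mathbb C^r$, define the block matrix
$$H_s(w)=\left[\frac{s^{(|\alpha|+|\beta|)/2}}{\sqrt{\alpha!\,\beta!}}\,\partial^{\alpha+\beta}F(w)\right]_{|\alpha|,|\beta|\le k}.$$
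Its blocks are the coefficients of $F(w+\sqrt s\,x+\sqrt s\,y)$ in the orthonormal monomials of $x$ and $y$. Hence
$$\|H_s(0)\|_F^2=\mathbb E\|F(\sqrt{2s}\,z)\|_F^2.\tag{3}$$
Let $D=\operatorname{diag}(|\alpha|)$, acting on block indices. Then
$$H_s(w)=s^{D/2}H_1(w)\,s^{D/2}.\tag{4}$$

**Lemma 11.** *For standard Gaussian $z$,*
$$\mathbb E\,N_p(F(z))\le N_p(H_{p/2}(0))\quad\text{if }0<p\le1,$$
$$\mathbb E\,N_p(F(z))\ge N_p(H_{p/2}(0))\quad\text{if }1\le p\le2.$$

*Proof.* Put $u(s,w)=N_p(H_s(w))$ and
$$\Psi(t)=\mathbb E\,u\big(p(1-t)/2,\ \sqrt t\,z\big),\qquad0\le t\le1.$$
The function $u$ is continuous, and grows polynomially in $w$ uniformly for $s\le1$. So $\Psi$ is continuous, with $\Psi(0)=N_p(H_{p/2}(0))$ and $\Psi(1)=\mathbb EN_p(F(z))$. We show that $\Psi$ is monotone.

**Structure of $H$.** Let $A_i$ act on block indices, with entries $(A_i)_{\alpha,\alpha+e_i}=\sqrt{\alpha_i+1}$ and zeros elsewhere. These matrices commute, and $\sum_iA_i^*A_i=D$. For $H=H_s(w)$ with $s>0$, the definition gives
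$$\sqrt s\,\partial_iH=A_iH=HA_i^*.\tag{5}$$
Consequently
$$H_s(w)=e^{\sum_iw_iA_i/\sqrt s}H_s(0)=H_s(0)\,e^{\sum_iw_iA_i^*/\sqrt s}.$$
So the row and column spaces of $H$ do not depend on $w$. By (4), the rank does not depend on $s>0$ either. It follows that $u$ is smooth for $s>0$.

Fix $(s,w)$. Choose singular bases of the row and column spaces, so that $H=\operatorname{diag}(\sqrt{\lambda_j})$ with all $\lambda_j>0$. Let $M^i$ be the matrix of $\partial_iH$ in these bases, and put $W_{jl}=\sum_i|M^i_{jl}|^2$. Matrix powers below are taken on the support.

**Derivative in $s$.** By (4), $\partial_sH=(DH+HD)/(2s)$. Therefore
$$\partial_su=\frac ps\Big(\operatorname{tr}\big[(HH^*)^pD\big]+\operatorname{tr}\big[(H^*H)^pD\big]\Big).$$
By (5), the first trace is
$$\sum_i\operatorname{tr}\big[A_iH(H^*H)^{p-1}H^*A_i^*\big]=s\sum_{j,l}W_{jl}\lambda_l^{p-1}.$$
Likewise, the second is $s\sum_{j,l}W_{jl}\lambda_j^{p-1}$. Hence
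$$\partial_su=p\sum_{j,l}W_{jl}\big(\lambda_j^{p-1}+\lambda_l^{p-1}\big).\tag{6}$$

**Laplacian in $w$.** Put $\Delta=\sum_i\partial_i\bar\partial_i$. Since $H$ is holomorphic, $\partial_i(HH^*)=M^iH^*$ and $\partial_i\bar\partial_i(HH^*)=M^i(M^i)^*$. The Daleckii–Krein formula for the derivative of a matrix function [13] gives
$$\Delta u=p\sum_{j,l}W_{jl}\Big(\lambda_j^{p-1}+\lambda_l\frac{\lambda_j^{p-1}-\lambda_l^{p-1}}{\lambda_j-\lambda_l}\Big)=p\sum_{j,l}W_{jl}\frac{\lambda_j^p-\lambda_l^p}{\lambda_j-\lambda_l}.\tag{7}$$
Quotients are read as derivatives when $\lambda_j=\lambda_l$.

**Monotonicity.** These formulas give $0\le\Delta u\le p\,\partial_su\le(2p^2k/s)\,u$. So all three functions grow polynomially, and we may differentiate $\Psi$ on $(0,1)$ using the heat equation. By (6) and (7),
$$\Psi'(t)=\mathbb E\Big[\Delta u-\frac p2\partial_su\Big]=p^2\,\mathbb E\sum_{j,l}W_{jl}\left(\frac1{\lambda_j-\lambda_l}\int_{\lambda_l}^{\lambda_j}x^{p-1}dx-\frac{\lambda_j^{p-1}+\lambda_l^{p-1}}2\right).$$
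The bracket compares the average of $x^{p-1}$ over an interval with its average at the endpoints. It is nonpositive for $p\le1$, where $x^{p-1}$ is convex. It is nonnegative for $1\le p\le2$, where $x^{p-1}$ is concave. ∎

## E Analysis of Associative Binding

### E.1 A Moment Lower Bound

Let $q=\lfloor(k+3)/4\rfloor\ge k/4$. With all indices ranging over $\{0,\dots,q-1\}$, define
$$f=\sum a^{i+i'}\,b\,c^{j+j'},\qquad f'=\sum a^i\,\tilde a^{i'}\,b\,\tilde c^{j'}c^j.$$
The five symbols are distinct, and zeroth powers are omitted. Both structures have degree at most $k$. Their norms are $\|f\|=(2q^3+q)/3$ and $\|f'\|=q^2$.

Fix $\omega$; expectations below are conditional on it. For $z=(z',z'')\in\mathbb C^{2m}$, let $L(z)$ be the $m\times m$ matrix of the map
$$v\mapsto\sum_{0\le i,j<q}(Qz')^i\,v\,(Qz'')^j.$$
By associativity, $\phi(f)$ is distributed as $L(z)^2Qg$, and $\phi(f')$ as $L(x)L(y)Qg$. Here $x,y,z,g$ are independent standard Gaussians. Put
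$$F(z)=L(z)^2Q/\|f\|,\qquad\rho(z)=F(z)F(z)^*.$$
Given $z$, the vector $\phi(f)/\|f\|$ is Gaussian with covariance $\rho(z)$.

**Lemma 12.** *Suppose $\mathbb E\|\phi(f)\|^2\ge\frac12\|f\|^2$ and $\mathbb E\|\phi(f')\|^2\le\frac32\|f'\|^2$. Then for $2-1/k\le p\le2$,*
$$\mathbb E\operatorname{tr}\rho^p\ge m^{1-p}(k^2/864)^p.$$

*Proof.* Let $J$ be the block matrix with blocks
$$J_{\alpha\beta}=\frac{\partial^\alpha L(0)}{\sqrt{\alpha!}}\cdot\frac{\partial^\beta L(0)\,Q}{\sqrt{\beta!}}.$$
It factors through $\mathbb C^m$, so its rank is at most $m$. Also
$$\|J\|_F^2=\mathbb E\|L(x)L(y)Q\|_F^2=\mathbb E\|\phi(f')\|^2\le\tfrac32q^4.$$

Let $H_s$ be the Hankel matrix of $F$. Grouping blocks by $\gamma=\alpha+\beta$ and using Leibniz's rule,
$$\langle H_1(0),J\rangle=\sum_\gamma\frac1{\gamma!}\big\langle\partial^\gamma F(0),\ \partial^\gamma(L^2Q)(0)\big\rangle=\|f\|\cdot\mathbb E\|F(z)\|_F^2\ge\frac{q^3}3.$$
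Since $J$ has rank at most $m$,
$$\sum_{j\le m}\sigma_j(H_1(0))^2\ge\frac{|\langle H_1(0),J\rangle|^2}{\|J\|_F^2}\ge\frac{2q^2}{27}\ge\frac{k^2}{216}.$$

By (4), we have $\sigma_j(H_{p/2}(0))\ge(p/2)^k\sigma_j(H_1(0))\ge\frac12\sigma_j(H_1(0))$. So the $m$ largest squared singular values of $H_{p/2}(0)$ sum to at least $k^2/864$. Lemma 11 and the power mean inequality give the result. ∎

*Proof of Theorem 5, part 2.* By Chebyshev's inequality, the VSA is $(k,15\varepsilon,1/225)$-faithful, and $15\varepsilon\le1/14$. By Lemma 10, the hypotheses of Lemma 12 fail with probability at most $50/225$. By Markov's inequality, the mean square error of $f/\|f\|$ given $\omega$ is at most $2\varepsilon^2$ with probability at least $1/2$. Fix $\omega$ with both properties.

Given $z$, the variance of $\|F(z)g\|^2$ is $\operatorname{tr}\rho^2$. Therefore
$$2\varepsilon^2\ge\mathbb E\operatorname{tr}\rho^2\ge\frac{k^4}{864^2\,m}.\qquad∎$$

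### E.2 From Moments to Probabilities

For part 3, we must rule out the possibility that the moment in Lemma 12 comes only from rare events. This is why we take $p$ slightly below $2$.

*Proof of Theorem 5, part 3.* We may assume $\varepsilon\le1/14$. By Lemma 10 and Markov's inequality, except with probability $100\delta<1$, the hypotheses of Lemma 12 hold and $f$ has conditional failure probability at most $1/50$. Fix such an $\omega$.

With probability at least $1/2$ over $z$, the failure probability over $g$ is at most $1/25$. For these $z$, Lemma 8 gives
$$\operatorname{tr}\rho^2\le9\varepsilon^2,\qquad\operatorname{tr}\rho=1\pm7\varepsilon.\tag{8}$$
Below, $K$ denotes a quantity of size $k^{O(k)}$, which may increase from line to line. The Carbery–Wright inequality, for polynomials of degree at most $4k$, gives
$$\mathbb E\operatorname{tr}\rho^2\le K\varepsilon^2,\qquad\mathbb E(\operatorname{tr}\rho-1)^2\le K\varepsilon^2.\tag{9}$$

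**Large eigenvalues.** Put $p=2-1/k$ and $\tau=\varepsilon^{7/4}$. Let $h(\lambda)=\lambda^p$ for $0\le\lambda\le\tau$, continued by its tangent line for $\lambda>\tau$. Then
$$0\le h'\le2\tau^{p-1},\qquad0\le\lambda^p-h(\lambda)\le\tau^{p-2}\lambda^2.$$
With $X=\operatorname{tr}h(\rho)$, (9) yields
$$\mathbb E\operatorname{tr}\rho^p-\mathbb EX\le K\tau^{p-2}\varepsilon^2=K\varepsilon^{2(p-1)+1/(4k)}.\tag{10}$$

**Concentration of $X$.** Let $R_{ij}=\operatorname{tr}[\partial_iF(\partial_jF)^*]=\partial_i\bar\partial_j\operatorname{tr}\rho$. The polynomial $\operatorname{tr}\rho$ has degree at most $k$ in each of $z$ and $\bar z$. If $\hat c_{\alpha\beta}$ are its coefficients in the orthonormal complex Hermite basis, then
$$\mathbb E\|R\|_F^2=\sum_{\alpha,\beta}|\alpha||\beta|\,|\hat c_{\alpha\beta}|^2\le k^2\operatorname{Var}(\operatorname{tr}\rho)\le K\varepsilon^2.$$
For a unit vector $v$ and $\partial_v=\sum_iv_i\partial_i$,
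$$|\partial_vX|^2=\big|\operatorname{tr}[h'(\rho)\,(\partial_vF)F^*]\big|^2\le4\tau^{2(p-1)}\|\partial_vF\|_F^2\|F\|_F^2\le4\tau^{2(p-1)}\|R\|_F\operatorname{tr}\rho.$$
Poincaré's inequality, Cauchy–Schwarz and (9) now give $\operatorname{Var}X\le K\tau^{2(p-1)}\varepsilon$.

On the event (8), Hölder's inequality gives
$$X\le\operatorname{tr}\rho^p\le(\operatorname{tr}\rho)^{2-p}(\operatorname{tr}\rho^2)^{p-1}\le18\varepsilon^{2(p-1)}.$$
That event has probability at least $1/2$, so
$$\mathbb EX\le18\varepsilon^{2(p-1)}+\sqrt{2\operatorname{Var}X}\le\varepsilon^{2(p-1)}\big(18+K\varepsilon^{1/4}\big).\tag{11}$$

**Conclusion.** For a large enough constant $C$, the hypothesis implies $\varepsilon\le K^{-4k}$. Then (10) and (11) give $\mathbb E\operatorname{tr}\rho^p\le20\varepsilon^{2(p-1)}$. By Lemma 12,
$$(m\varepsilon^2)^{p-1}\ge\frac{(k^2/864)^p}{20}.$$
Since $p-1\ge1/2$ and $2\le p/(p-1)\le3$, we obtain $m\varepsilon^2=\Omega(k^4)$. ∎

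## F Analysis of Commutative and Associative Binding

### F.1 Bilinear Architectures

*Proof of the lower bound in Theorem 6.* Take $f=a^k$, so that $\|f\|^2=k!$. Its encoding is $F(z)=(Qz)^k$, which we regard as an $m\times1$ matrix. Since $50\delta<1$, Lemma 10 and Markov's inequality give an $\omega$ for which
$$\Pr\big[\|F(z)\|^2\ge k!/2\big]\ge\tfrac{24}{25},\qquad\mathbb E\|F(z)\|^2\le\tfrac92\,k!.$$

Let $v_1,\dots,v_m$ be the columns of $Q$. By commutativity and associativity, $\partial^{\alpha+\beta}F(0)$ equals $k!\,v^\alpha v^\beta$ when $|\alpha|+|\beta|=k$, and vanishes otherwise. For each fixed value of $|\beta|\ge1$, column $\beta$ of $H_s(0)$ is thus a fixed linear function of $v^\beta/\sqrt{\beta!}\in\mathbb C^m$. So $H_s(0)$ has rank at most $n=km+1$.

Let $p=1-1/\sqrt k$. Lemma 11, Hölder's inequality and (3) give
$$\tfrac{24}{25}(k!/2)^p\le\mathbb E\|F\|^{2p}\le n^{1-p}\|H_{p/2}(0)\|_F^{2p}\le n^{1-p}\big(p^k\cdot\tfrac92\,k!\big)^p.$$
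Hence
$$(1-p)\log n\ge pk\log(1/p)-\log10\ge pk(1-p)-\log10.$$
Dividing by $1-p$ gives $\log n\ge k-4\sqrt k$. Finally, $n\le(k+1)m$. ∎

*Proof of the upper bound in Theorem 6.* Regard a structure $f$ of norm $1$ as an ordinary polynomial. Then $\mathbb E|f(z)|^2=1$, and Janson's inequality gives $\mathbb E|f(z)|^{2p}\le p^{pk}$.

In the HRR VSA, $\|\phi(f)\|^2$ is the average of $m$ independent copies of $|f(z)|^2$. Let $p=1+\eta$ with $\eta=\min\{1,\sqrt{\ell/k}\}$. The inequalities of Markov and von Bahr–Esseen bound the failure probability by
$$2\varepsilon^{-p}m^{-\eta}(p^{pk}+1)\le4\varepsilon^{-2}m^{-\eta}e^{k\eta(1+\eta)}.$$
This is at most $\delta$ once $\log m\ge k(1+\eta)+\ell/\eta$. The right side is at most $(\sqrt k+\sqrt\ell)^2$. ∎

**Remark.** For real architectures, the lower bound already follows from a guarantee for $0/1$ bundles of $k$-bindings, the setting of [7]. After the substitutions in Lemmas 2 and 10, every structure used is a multiple of $u_1-u_2+\sqrt{-1}(u_3-u_4)$, where the $u_i$ are disjoint $0/1$ bundles. By the parallelogram law, an $(\varepsilon/3,\delta/6)$ guarantee for such bundles gives the required $(\varepsilon,\delta)$ guarantee.

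### F.2 Nonlinear Architectures

*Proof of Theorem 7.* We reduce from the indexing problem [19]. Let $h=\lfloor k/2\rfloor$ and $n=2h^2$. Let $M$ be the largest integer with $K(M+1)<\frac12\binom{2h}h$. We may assume $M\ge1$, since otherwise the claim is trivial.

Take disjoint sets $X_0,\dots,X_M$ of $n$ symbols each. Let $E_i$ be the bundle of all products of $h$ distinct symbols of $X_i$, and put $Z=\binom nh$. For $S\subseteq[M]$, let $u_S=E_0+\sum_{i\in S}E_i$.

If $j\notin S$, all terms of $u_SE_j$ are distinct and repetition-free. Thus $\|u_SE_j\|^2\le(M+1)Z^2$.

If $j\in S$, every product of $2h$ distinct symbols of $X_j$ has coefficient $\binom{2h}h$. Since $\binom{n-h}h\ge(1-h^2/n)Z=Z/2$,
$$\|u_SE_j\|^2\ge\binom n{2h}\binom{2h}h^2=Z\binom{n-h}h\binom{2h}h\ge\frac12\binom{2h}hZ^2.$$

Given the seed and the string for $u_S$, one can bind it to the string for $E_j$ and apply the estimator. By the choice of $M$, this decides whether $j\in S$ with probability at least $2/3$.

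Take $S$ uniformly at random. Fano's inequality [8], applied to each of its $M$ bits, gives $b\ge(1-h_2(1/3))M$, where $h_2$ is the binary entropy. Since $\binom{2h}h=\Omega(2^k/\sqrt k)$, the theorem follows. ∎

This proof counts only repetition-free terms. It therefore also applies under other conventions for repeated symbols, such as the rule $x^2=1$ of the MAP architectures [12].
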